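# On the Generic Numbers of Regions of Maxout Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of ReLUs has the same number of linear regions for almost all parameters, whereas a maxout layer has several numbers that occur with positive probability. We ask whether this set of numbers has gaps, and where it begins. For a single layer we determine it completely: with $d$ inputs and $n$ units of rank $K$, it consists of all integers from $\#\{a\in\{0,\dots,K-1\}^n: a_1+\dots+a_n\le d\}$ to the known maximum. For deep networks we obtain the exact generic minimum for all widths and depths, for activation regions of every dimension and for the decision boundary. We also show that depth can create gaps. If the layers are wider than the input, consecutive values differ by at most $2^{d}$, regardless of the depth, widths and rank, and this is optimal up to a factor of two.

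## 1 Introduction

We study the number of linear regions of a feedforward network of maxout units (Goodfellow et al., 2013), each of which outputs the largest of $K$ trainable affine functions. Under a parameter distribution with a positive density, such as a Gaussian initialization, this number is a random integer whose support depends only on the architecture. We call this support the *generic spectrum*. Tseran and Montúfar (2021) raised the problem of which numbers belong to it, exhibited some of them, and bounded it from below. We ask whether every number between two generic counts is again a generic count. The answer is yes for one layer and no for deep networks, and in both cases the smallest count has an explicit formula.

**Maximum number of regions.** The top of the spectrum is the maximum number of linear regions, studied by Montúfar et al. (2014) and Serra et al. (2018). Montúfar et al. (2022) found its value for a maxout layer and its order of growth for deep networks. Goujon et al. (2022) treated general piecewise linear activations.

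**Expected number of regions.** Hanin and Rolnick (2019) bounded the mean number of regions of ReLU networks, and Tseran and Montúfar (2021, 2023) did so for maxout networks. Özkan and Hirsch (2026) study Gaussian ReLU networks by Kac–Rice formulas. These results concern averages and do not identify the values that occur.

**Generic numbers of regions.** For $n_0$ inputs and $n_1$ units in the first layer, Tseran and Montúfar (2021, Theorem 8) proved that almost every maxout network has at least $\sum_{j\le n_0}\binom{n_1}{j}$ regions. They used the lower bound theory of Adiprasito (2017) for Minkowski sums. Tran and Wang (2022, Theorem 2) improved the bound for a layer by the additive term $\sum_i(k_i-2)$, where $k_i$ is the number of regions of unit $i$. Neither bound involves deeper layers. Theorem 7 of Tseran and Montúfar (2021) lists counts of positive probability, but for a layer of rank $K\le n_0+1$ the list contains only the maximum.

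**Related notions.** A generic arrangement of $n$ tropical hyperplanes in $\mathbb R^d$ has $\binom{n+d}{d}$ regions (see Dochtermann et al., 2012). These are maxout layers with fixed weights, and so form a null set in our setting. Gaps among region counts are classical for line arrangements that need not be generic (Martinov, 1993).

**Contributions.**

- We determine the generic spectrum of a maxout layer for every input dimension, width and rank (Theorem 2).
- We determine the generic minimum for deep networks, simultaneously for activation regions of all dimensions (Theorem 3). Deeper layers force additional regions exactly when $n_0>n_1(K-1)$.
- We obtain the generic minimum number of pieces of the decision boundary (Corollary 4).
- For deep networks wider than their input, we bound all gaps in the spectrum by $2^{n_0}$ and show that gaps of at least $2^{n_0-1}$ occur (Theorem 5). The number of distinct generic counts is then exponential in the depth (Corollary 6).

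## 2 Activation patterns and the generic spectrum

Let $\mathcal N$ be a fully connected network with $n_0\ge1$ inputs and $L$ hidden layers. Layer $l$ has $n_l\ge1$ maxout units of rank $K_l\ge2$ and computes a map $\phi_l$. A unit $z$ with input $y$ outputs the maximum of its *features* $\zeta_{z,k}=w_{z,k}\cdot y+b_{z,k}$, $k\in[K_l]$. We write $\theta$ for the weights and biases of the hidden layers.

A *pattern* $J$ assigns a non-empty set $J_z$ of feature indices to each unit. Its *type* is the vector $(|J_z|-1)_z$, and the sum $r(J)$ of these entries is its number of *ties*. We write $r_l(J)$ for the number of ties in layer $l$. A pattern $I$ is a *face* of $J$ if $I_z\subseteq J_z$ for all $z$.

The pattern $J(x)$ at an input $x$ lists the maximal features of each unit. A pattern $J$ is *realized* if its activation region $\{x:J(x)=J\}$ is non-empty. Let $R(\theta)$ count the realized patterns without ties. For almost all parameters, including those of a linear output layer, $R(\theta)$ is the number of linear regions (Tseran and Montúfar, 2021, Lemma 5).

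**Definition 1** (Generic spectrum). $\operatorname{Spec}(\mathcal N)$ is the set of integers $k$ for which $\{\theta:R(\theta)=k\}$ has positive Lebesgue measure. Its extreme elements are denoted $R_{\min}$ and $R_{\max}$.

Small generic perturbations do not decrease the number of linear regions (Montúfar et al., 2022, Proposition 3.2). Hence $R_{\max}$ is the maximum number of linear regions over all parameters.

To count regions of all dimensions we use the polynomial
$$F_\theta(t_1,\dots,t_L)=\sum_{J\text{ realized}}\ \prod_{l=1}^L t_l^{\,r_l(J)},$$
and we write $\succeq$ for coefficientwise inequality. With $|a|=a_1+\dots+a_n$, define
$$T_{d,n,K}=\{a\in\{0,\dots,K-1\}^n:|a|\le d\},\qquad m(d,n,K)=|T_{d,n,K}|,$$
$$Q_{d,n,K}(t)=\sum_{a\in T_{d,n,K}}(1+t)^{|a|}.$$

## 3 The spectrum of a single layer

**Theorem 2** (Spectrum of a layer). *A layer of $n_1$ rank-$K$ maxout units with $n_0$ inputs has exactly $k$ linear regions on a set of parameters of positive measure if and only if the integer $k$ satisfies*
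$$m(n_0,n_1,K)\ \le\ k\ \le\ \sum_{j=0}^{n_0}\binom{n_1}{j}(K-1)^j .$$

The proof is completed in Appendix C. The right endpoint is the maximum found by Montúfar et al. (2022, Theorem 3.6). Both endpoints count vectors in $\{0,\dots,K-1\}^{n_1}$. On the left the sum of the entries is at most $n_0$, and on the right the number of non-zero entries is at most $n_0$.

For $K=2$ the endpoints agree, and we recover the count for generic hyperplane arrangements. For $K>n_0$ the left endpoint is $\binom{n_0+n_1}{n_0}$. The earlier lower bounds thus have the correct leading term when $n_0$ is fixed and $n_1\to\infty$. They can be exponentially too small when $n_0$ and $n_1$ are comparable; see Table 1.

| $(n_0,n_1,K)$ | Tseran–Montúfar | Tran–Wang | Spectrum |
|---|---|---|---|
| $(2,2,3)$ | 4 | 6 | $6,\dots,9$ |
| $(3,3,3)$ | 8 | 11 | $17,\dots,27$ |
| $(4,10,3)$ | 386 | 396 | $891,\dots,4521$ |
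| $(10,10,11)$ | 1024 | 1114 | $184756,\dots,11^{10}$ |

*Table 1: Earlier lower bounds and the spectrum. The Tran–Wang bound is evaluated at the smallest generic value $k_i=\min\{K,n_0+1\}$.*

## 4 Minimum number of regions and pieces of the decision boundary

A layer is linear along every direction that changes none of the differences between features of the same unit. Such directions pass to the next layer as whole affine subspaces, which that layer must subdivide. The dimensions of these subspaces are
$$d_0=n_0,\qquad d_l=\min\big\{n_l,\ \max\{0,\ d_{l-1}-n_l(K_l-1)\}\big\}.\tag{1}$$
The next theorem shows that this accounts for all regions that depth forces.

**Theorem 3** (Exact generic minimum). *For almost every $\theta$,*
$$F_\theta(t_1,\dots,t_L)\ \succeq\ \prod_{l=1}^L Q_{d_{l-1},n_l,K_l}(t_l),$$
*and equality holds on a set of positive measure. In particular,*
$$R_{\min}=\prod_{l=1}^L m(d_{l-1},n_l,K_l).$$

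The inequality is proved in Appendix A and its sharpness in Appendix B. It follows that $R_{\min}$ is the best lower bound on $\mathbb E[R]$ that holds for all parameter distributions with a density.

As an example, take 784 inputs and ten layers of 20 units of rank 5, an architecture that Tseran and Montúfar (2021) train on MNIST. Here $d_1=20$ and $d_2=0$, so
$$R_{\min}=5^{20}\,m(20,20,5)\approx7.5\cdot10^{24}.$$
Their lower bound is $2^{20}\approx10^6$.

An $M$-class classifier has $M$ affine outputs after the hidden layers. A *piece* of its decision boundary is a non-empty set of inputs on which the hidden layers have a fixed pattern without ties and exactly two given outputs are maximal.

**Corollary 4** (Decision boundary). *For almost all parameters, the decision boundary has at least*
$$R_{\min}\binom{\min\{M,d_L+1\}}{2}$$
*pieces, with equality on a set of positive measure. For $M\ge2$, it is non-empty for almost all parameters if and only if $d_L\ge1$.*

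The proof is given in Appendix B.

## 5 Gaps in the spectrum of deep networks

The following result holds over the whole range from $R_{\min}$ to $R_{\max}$ and does not require knowing the latter.

**Theorem 5** (Size of the gaps). *Let $L\ge2$ and $n_1,\dots,n_{L-1}>n_0$.*

1. *Consecutive elements of $\operatorname{Spec}(\mathcal N)$ differ by at most $2^{n_0}$.*
2. *If all ranks are two, the spectrum has at least two elements, and the two smallest differ by at least $2^{n_0-1}$.*

The proof is given in Appendix C. It follows the count across the walls in parameter space on which it jumps. On a typical wall, regions collapse at a single input point, or at two opposite points at infinity. In a single layer, at most one collapsed region reappears under a given small perturbation. In a deep network, one can reappear for each pattern of the earlier layers at that point.

**Corollary 6** (Number of generic counts). *If all ranks equal $K$ and all $n_l/n_0$, $l\geq 1$, are even integers, then*
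$$|\operatorname{Spec}(\mathcal N)|\ \ge\ 2^{-n_0}\left(\prod_{l=1}^L\Big(\frac{n_l}{n_0}(K-1)+1\Big)^{n_0}-\binom{n_0+n_1}{n_0}\right).$$

## 6 Discussion

For a single layer, Theorem 2 gives the exact support of the number of regions under any initialization with a positive density. For deep networks wider than their input, the support starts at an explicit value and contains at least a fraction $2^{-n_0}$ of the integers from there to the maximum.

**Limitations.** We count over the entire input space and assume that all units have biases. The minimizing parameters use widely separated scales and may be very unlikely under common initializations. For deep networks we do not determine the whole spectrum, and we do not know whether the width assumption in the first part of Theorem 5 is needed.

**Future work.** It remains to decide whether wide deep networks of rank at least three have any gaps, and to close the factor of two in Theorem 5.

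# Appendix

- Appendix A proves the inequality in Theorem 3.
- Appendix B constructs parameters attaining it and proves Corollary 4.
- Appendix C proves Theorems 2 and 5 and Corollary 6.

## A Proofs related to the lower bound

For a family $\Delta$ of patterns of one layer, put $F_\Delta(t)=\sum_{J\in\Delta}t^{r(J)}$. We call $\Delta$ a *complex* if it contains all faces of its members. The first lemma uses the coordinatewise induction familiar from the lemma of Sauer (1972).

**Lemma 7** (Counting by types). *If $T$ is the set of types occurring in a complex $\Delta$, then $F_\Delta(t)\succeq\sum_{a\in T}(1+t)^{|a|}$.*

*Proof.* We use induction on the number $n$ of units, the case $n=0$ being trivial. Let $\Delta^{(j)}$ consist of the patterns $I$ of the first $n-1$ units such that $(I,S)\in\Delta$ for some set $S$ of size $j+1$. This is a complex with type set $\{a':(a',j)\in T\}$, and $\Delta^{(j)}\supseteq\Delta^{(j+1)}$.

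Given $I\in\Delta^{(0)}$, let $s$ be the largest index with $I\in\Delta^{(s)}$. All non-empty subsets of some set of size $s+1$ extend $I$ to a member of $\Delta$. These extensions contribute
$$t^{r(I)}\,\frac{(1+t)^{s+1}-1}{t}=t^{r(I)}\sum_{j=0}^s(1+t)^j$$
to $F_\Delta$. Summing over $I$ gives $F_\Delta\succeq\sum_j(1+t)^jF_{\Delta^{(j)}}$, and the induction hypothesis finishes the proof. ∎

The next proof uses the relation between mixed cells and mixed volumes (Huber and Sturmfels, 1995).

**Lemma 8** (Lower bound for a layer). *For almost every layer of $n$ rank-$K$ units on $\mathbb R^d$, $d\ge0$, the realized patterns form a complex $\Delta$ with type set $T_{d,n,K}$. Hence $F_\Delta\succeq Q_{d,n,K}$.*

*Proof.* The case $d=0$ is clear. To a pattern $J$ associate the $r(J)$ affine functions $\zeta_{i,k}-\zeta_{i,\min J_i}$, $k\in J_i\setminus\{\min J_i\}$. For almost all parameters, their gradients are linearly independent whenever $r(J)\le d$, and they have no common zero whenever $r(J)>d$.

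Thus realized patterns have at most $d$ ties. By independence, a small move of the input can break any chosen ties in any chosen way, so $\Delta$ is a complex. It remains to realize the maximal elements of $T_{d,n,K}$.

If $n(K-1)\le d$, independence gives an input at which each unit has all its features tied. Otherwise the maximal elements have $|a|=d$. Let $f_i$ be the function of unit $i$ and $\Pi_i=\operatorname{conv}\{w_{i,k}:k\in[K]\}$. For $s_1,\dots,s_n>0$, the convex function $\sum_is_if_i$ has subdifferentials
$$\sum_i s_i\operatorname{conv}\{w_{i,k}:k\in J_i(x)\},\qquad x\in\mathbb R^d,$$
and these subdivide $\sum_is_i\Pi_i$. Such a cell is full-dimensional exactly when $r(J(x))=d$. Its summands then lie in independent directions, so its volume is $c_xs^{a(x)}$, where $a(x)$ is the type of $J(x)$ and $c_x$ does not depend on $s$. Therefore
$$\operatorname{vol}\Big(\sum_is_i\Pi_i\Big)=\sum_{x:\ r(J(x))=d}c_x\,s^{a(x)}.$$

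The coefficient of $s^a$ on the left is a positive multiple of the mixed volume in which $\Pi_i$ is repeated $a_i$ times. A mixed volume of $d$ convex bodies is positive if and only if they contain segments, one each, with linearly independent directions (Schneider, 2014, Theorem 5.1.8). For $a\in T_{d,n,K}$ with $|a|=d$, the segments $[w_{i,1},w_{i,k}]$, $2\le k\le a_i+1$, have this property. Hence $a=a(x)$ for some $x$. The last assertion follows from Lemma 7. ∎

*Proof of the inequality in Theorem 3.* We define subspaces $V_l\subseteq\mathbb R^{n_l}$ that depend only on the first $l$ layers, starting with $V_0=\mathbb R^{n_0}$. Let $U_l$ be the set of $v\in V_{l-1}$ with $(w_{z,k}-w_{z,1})\cdot v=0$ for all units $z$ of layer $l$ and all $k$. Let $W_l$ be the matrix with rows $w_{z,1}$, and set $V_l=W_lU_l$. The differences $w_{z,k}-w_{z,1}$ and the rows of $W_l$ are independent coordinates on parameter space. By (1), $\dim V_l=d_l$ almost everywhere.

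For $v\in U_l$, layer $l$ has the same pattern at $y$ and $y+v$, and $\phi_l(y+v)=\phi_l(y)+W_lv$. By induction, the image in $\mathbb R^{n_l}$ of every activation region of the first $l$ layers is invariant under translation by $V_l$.

Fix the first $l-1$ layers with $\dim V_{l-1}=d_{l-1}$. For each pattern they realize, choose a translate of $V_{l-1}$ in the image of its region. Restricting affine functions to this translate is a surjective linear map of parameters. So for almost every choice of layer $l$, Lemma 8 applies on all of these finitely many translates. Each realized pattern then has at least $[t^r]Q_{d_{l-1},n_l,K_l}$ realized extensions with $r$ ties in layer $l$. Induction on $l$ and Fubini's theorem give the inequality. ∎

## B Proofs related to attaining the lower bound

### B.1 Homogeneous coordinates

From now on we allow inputs $x=(x_0,x_1,\dots,x_{n_0})$ and multiply every bias in the network by $x_0$. The original input space is $\{x_0=1\}$. Let $y_l(x;\theta)\in\mathbb R^{1+n_l}$ consist of $x_0$ followed by the outputs of layer $l$, with $y_0=x$. Each feature of layer $l$ is a linear form in $y_{l-1}$ with its own coefficients. Patterns are invariant under positive scaling of $x$.

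We repeatedly use the following consequence of continuity:

> (∗) If a layer has the same pattern $J$ along a convergent sequence of parameters and layer inputs, then $J$ is a face of the pattern at the limit.

### B.2 A minimal layer

Fix $d\ge0$ and put $x_p=0$ for $p>d$. Define the compact sets
$$E_j=\{x\in\mathbb R^{1+d}:\ \|x\|=1,\ x_0=\dots=x_{j-1}=0,\ x_j\ge0\},$$
which are empty for $j>d$. For a layer $g$ whose features are linear forms on $\mathbb R^{1+d}$, let $\Delta_j(g)$ be the complex of all faces of patterns at points of $E_j$.

We index features by $k\in\mathbb Z/K$. For $0<\varepsilon<1$, consider the unit with features
$$g^\varepsilon_k=X_k-X_{k+1},\qquad X_k=\sum_{p\equiv k\ (\mathrm{mod}\ K)}\varepsilon^px_p.\tag{2}$$
For $K=2$, such units give the classical cyclic hyperplane arrangement.

**Lemma 9** (Where a feature can be maximal). *Let $x\in E_j$ and $0\le s\le K-1$. If the feature $g^\varepsilon_{j+s}$ is maximal at $x$, then*
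$$x_j,\dots,x_{j+s-1}=O(\varepsilon)\qquad\text{and}\qquad x_{j+s}\ge-O(\varepsilon),$$
*with constants depending only on $d$ and $K$.*

*Proof.* After dividing by $\varepsilon^j$ and shifting the indices, we may assume $j=0$. Then $X_k=\varepsilon^kx_k+O(\varepsilon^K)$ for $0\le k<K$. The features sum to zero, so their maximum $\mu$ is non-negative and all of them have absolute value at most $K\mu$.

We have $X_{s+1}\ge-O(\varepsilon^{s+1})$. This is immediate for $s<K-1$. For $s=K-1$ it follows from $X_{s+1}=X_0$ and $x_0\ge0$. Thus
$$0\le\mu=X_s-X_{s+1}\le\varepsilon^sx_s+O(\varepsilon^{s+1}).$$
This gives $x_s\ge-O(\varepsilon)$ and $\mu=O(\varepsilon^s)$. For $k<s$ we obtain
$$X_k=X_s+g^\varepsilon_k+\dots+g^\varepsilon_{s-1}=O(\varepsilon^s),$$
and hence $x_k=O(\varepsilon^{s-k})$. ∎

**Proposition 10** (A minimal layer). *For all $d$, $n$ and $K$ there is a layer $g$ of $n$ rank-$K$ units on $\mathbb R^{1+d}$ such that:*

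1. *$F_{\Delta_0(g)}\preceq Q_{d,n,K}$;*
2. *the features of each unit sum to zero;*
3. *the subspace $U(g)$ on which $x_0$ and all features vanish has dimension $\max\{0,d-n(K-1)\}$.*

*Proof.* We first construct, by induction on $n$, a layer with
$$F_{\Delta_j(g)}\preceq Q_{d-j,n,K}\quad\text{for all }j\ge0.$$
For $n=0$, both sides equal $1$ if $j\le d$ and $0$ otherwise.

Given such a layer $g$, append the unit (2) to obtain $g'$. We claim that the following holds for small $\varepsilon$ and all $j$ and $0\le s<K$: if $x\in E_j$ and feature $j+s$ of the new unit is maximal at $x$, then the pattern of $g$ at $x$ lies in $\Delta_{j+s}(g)$. Otherwise there is a sequence of counterexamples with $\varepsilon\to0$, with $j$, $s$ and the pattern constant, and with $x$ convergent. By Lemma 9 the limit lies in $E_{j+s}$, which contradicts (∗).

Now let $(I,S)\in\Delta_j(g')$, and let $s\in\{0,\dots,K-1\}$ be largest with $j+s\in S$. By the claim, $I\in\Delta_{j+s}(g)$. The set $S$ consists of $j+s$ and a subset of $\{j,\dots,j+s-1\}$. Therefore
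$$F_{\Delta_j(g')}\preceq\sum_{s=0}^{K-1}(1+t)^sF_{\Delta_{j+s}(g)}\preceq\sum_{s=0}^{K-1}(1+t)^sQ_{d-j-s,n,K}=Q_{d-j,n+1,K}.$$
This completes the induction and gives property 1.

By compactness and (∗), a small perturbation of $g$ cannot enlarge $\Delta_0(g)$. Perturb so that $x_0$ and the $n(K-1)$ differences $g_{i,k}-g_{i,0}$ have the largest possible rank. Then subtract from each unit the mean of its features. This changes no pattern and gives properties 2 and 3. ∎

### B.3 Composing minimal layers

*Proof of the equality in Theorem 3.* Let $g^{(l)}$ be the layer of Proposition 10 for $(d_{l-1},n_l,K_l)$. We construct $\theta^*$ layer by layer.

Let $\Lambda_l$ be the set of all limits of
$$y_l(x^\nu;\theta^\nu)/\|y_l(x^\nu;\theta^\nu)\|,\qquad x^\nu_0=1,\quad\theta^\nu\to\theta^*.$$
It depends only on the first $l$ layers of $\theta^*$. Along with $\theta^*$ we construct linear maps $A_l:\mathbb R^{1+n_l}\to\mathbb R^{1+d_l}$ such that
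$$A_lv\ne0\quad\text{and}\quad(A_lv)_0\ge0\qquad\text{for all }v\in\Lambda_l.\tag{3}$$

Let $A_0$ be the identity. Given $A_{l-1}$, give layer $l$ the features
$$(g^{(l)}_{i,k}+h_i)\circ A_{l-1},$$
where the $h_i$ are linear forms on $\mathbb R^{1+d_{l-1}}$ chosen as follows. If $d_l=n_l$, take $h_i=0$ and let $A_l$ be the identity. Then (3) holds trivially.

If $d_l<n_l$, then $U=U(g^{(l)})$ has dimension $d_l$. Choose $h_1,\dots,h_{d_l}$ to restrict to coordinates on $U$. Choose the remaining forms so that $\sum_ih_i(u)=u_0$, which is possible because at least one remains. Put
$$A_lv=(v_1+\dots+v_{n_l},\ v_1,\dots,v_{d_l}).$$

To verify (3), write $f_i=\max_kg^{(l)}_{i,k}$. By property 2, $f_i\ge0$, with equality only where all features of unit $i$ vanish. Let $v\in\Lambda_{l-1}$ and $u=A_{l-1}v$, so that $u\ne0$ and $u_0\ge0$. The image $v'\in\mathbb R^{1+n_l}$ of $v$ under the homogenized layer $l$ satisfies
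$$A_lv'=\Big(u_0+\sum_if_i(u),\ f_1(u)+h_1(u),\ \dots,\ f_{d_l}(u)+h_{d_l}(u)\Big).$$
The first entry is non-negative. If it vanishes, then $u\in U$ and all $f_i(u)$ vanish. The other entries are then the coordinates of $u\ne0$ in $U$. Thus $A_lv'\ne0$, and in particular $v'\ne0$.

Every element of $\Lambda_l$ has the form $v'/\|v'\|$. Indeed, pass to a subsequence along which the normalized vectors $y_{l-1}$ converge, and use continuity and positive homogeneity of layer $l$. This proves (3).

We claim that for all $\theta$ near $\theta^*$, every realized pattern lies in $\prod_l\Delta_0(g^{(l)})$. Otherwise, some layer $l$ has a fixed pattern $J\notin\Delta_0(g^{(l)})$ along a sequence $(x^\nu,\theta^\nu)$ with $\theta^\nu\to\theta^*$. We may assume that the normalized vectors $y_{l-1}$ converge to some $v\in\Lambda_{l-1}$. By (∗), $J$ is a face of the pattern of $g^{(l)}$ at $A_{l-1}v$. By (3), this point is a positive multiple of a point of $E_0$, a contradiction.

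Hence $F_\theta\preceq\prod_lQ_{d_{l-1},n_l,K_l}(t_l)$ on a neighborhood of $\theta^*$. By Appendix A, equality holds almost everywhere on it. ∎

*Proof of Corollary 4.* Regard the $M$ outputs as the features of one unit of rank $M$ in an additional layer. The number of pieces is the coefficient of $t_1^0\cdots t_L^0\,t_{L+1}$ in $F_\theta$. Apply Theorem 3, noting that
$$[t]\,Q_{d_L,1,M}=\sum_{a=0}^{\min\{M-1,d_L\}}a=\binom{\min\{M,d_L+1\}}2 .$$
If $d_L=0$, then $Q_{d_L,1,M}=1$. So on a set of positive measure, the largest output is unique at every input. ∎

## C Proofs related to the gaps

Write $d=n_0$, and assume $n_1,\dots,n_{L-1}\ge d+1$, which is no condition when $L=1$. We may also assume
$$\sum_ln_l(K_l-1)\ge d+1.\tag{4}$$
If (4) fails, then $L=1$, both endpoints in Theorem 2 equal $K^{n_1}$, and that theorem follows from Lemma 8.

### C.1 Walls in parameter space

Let $H=\{x\in\mathbb R^{1+d}:\|x\|=1,\ x_0\ge0\}$. Put $e(x)=1$ if $x_0=0$ and $e(x)=0$ otherwise, and define
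$$\tau(x;\theta)=e(x)+r(J(x)).$$
We call $x\in H$ *critical* if $\tau(x;\theta)\ge d+1$. We call $\theta$ *regular* if it has no critical points.

**Lemma 11** (Typical walls). *The regular parameters form an open set with null complement. Moreover, there is a closed semialgebraic set $Z$ of codimension at least two such that for $\theta\notin Z$:*

1. *$\tau\le d+1$ on $H$;*
2. *any two critical points are equal or antipodal;*
3. *if $L=1$ and both $x$ and $-x$ are critical, every unit with a tie at either point has $J_z(x)=J_z(-x)=[K]$.*

*Proof.* Criticality is a closed condition on $(x,\theta)$ and $H$ is compact, so the regular set is open.

All sets below are semialgebraic, and we count dimensions by fibers (see Bochnak et al., 1998). Suppose an event has codimension at least $c$ in parameter space for each fixed input, and the inputs range over a set of dimension $q$. Then the event that it happens for some input has codimension at least $c-q$. The points of $H$ with a given value of $e$ form a set of dimension $d-e$.

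For fixed inputs we add codimensions layer by layer, using two facts.

- If $y_{l-1}(x)\ne0$, the values of the features of layer $l$ at $x$ are independent linear functions of that layer's parameters. Thus $r$ ties cost codimension $r$. The outputs are piecewise coordinate projections of the features, so confining them to an affine subspace of codimension $c$ costs at least $c$.
- If $y_{l-1}(x)$ and $y_{l-1}(x')$ are linearly independent, the feature values at $x$ and $x'$ are jointly independent linear functions. The costs at the two points then add.

*Vanishing outputs.* Suppose $y_l(x)=0$ for some $x\in H$ and some smallest $l\le L-1$. Then $e(x)=1$, and $n_l\ge d+1$ outputs vanish. This has codimension at least $(d+1)-(d-1)=2$. We put these parameters into $Z$ and exclude them from now on.

*One point.* For fixed $x$, the event $\tau(x;\theta)\ge d+j$ costs at least $d+j-e(x)$. The existence of such a point therefore has codimension at least $j$. Taking $j=1$ shows that almost every $\theta$ is regular. Taking $j=2$ gives property 1.

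*Two points.* Fix linearly independent $x,x'\in H$. For property 2 it suffices to show that making both critical costs at least
$$(d+1-e(x))+(d+1-e(x')).\tag{5}$$
If $y_l(x)$ and $y_l(x')$ are independent for all $l\le L-1$, the ties at the two points give (5).

Otherwise let $l\in\{1,\dots,L-1\}$ be the first index at which they are proportional. Given the features at $x$, the outputs of layer $l$ at $x'$ are confined to a line. If $x'_0>0$ they are confined to a point, because the zeroth coordinates fix the factor of proportionality. This costs at least $n_l-e(x')\ge d+1-e(x')$. Since $y_{l-1}(x)$ and $y_{l-1}(x')$ are independent, this cost adds to that of the ties at $x$, and we again obtain (5).

*Antipodal points.* Let $L=1$ and fix $x$ with $x_0=0$. Criticality of $x$ imposes $d$ independent equations. Suppose a unit has a tie at $-x$ but its features at $x$ are not all equal. Then $J_z(x)$ and $J_z(-x)$ are disjoint, so that tie is a further independent equation. This has codimension at least $(d+1)-(d-1)=2$. By symmetry in $x$ and $-x$, property 3 follows.

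Let $Z$ be the closure of the union of these exceptional sets. Taking the closure does not increase the dimension of a semialgebraic set. ∎

### C.2 Crossing a wall

Let $\kappa=(\kappa_z)$ be a pattern without ties. Let $\zeta^\kappa_{z,k}$ be the linear form in $x$ obtained from $\zeta_{z,k}$ by making every earlier unit $z'$ output its feature $\kappa_{z'}$. The *constraints* of $\kappa$ are the forms
$$x_0\qquad\text{and}\qquad\zeta^\kappa_{z,\kappa_z}-\zeta^\kappa_{z,k}\quad(k\ne\kappa_z).$$
They depend continuously on $\theta$. Let $P_\kappa(\theta)$ be the cone on which all of them are non-negative. By induction over the layers,
$$P_\kappa(\theta)=\{x:x_0\ge0,\ \kappa_z\in J_z(x)\text{ for all }z\}.$$
Exactly $\tau(x;\theta)$ constraints vanish at a point $x\in P_\kappa(\theta)\cap H$. The pattern $\kappa$ is realized if and only if all constraints are positive at some point.

Being realized is an open condition on $\theta$. So is $P_\kappa(\theta)=\{0\}$, by compactness of $H$. We call $\kappa$ *collapsed* if neither condition holds.

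**Lemma 12** (Collapsed patterns). *Let $\theta$ be regular or lie outside $Z$. If $\kappa$ is collapsed, then $P_\kappa(\theta)$ is the ray through a critical point $x$. The $d+1$ constraints vanishing at $x$ have rank $d$ and satisfy a linear relation with positive coefficients.*

*Proof.* The cone contains no line. Indeed, all constraints would vanish on such a line, and (4) would give a point with $\tau\ge d+2$.

The constraints vanishing on an extreme ray have rank $d$. If there were only $d$ of them, they would be independent. A small move off the ray would then make all constraints positive, and $\kappa$ would be realized. Hence every extreme ray passes through a critical point. By property 2 of Lemma 11 there is only one extreme ray, and by property 1 exactly $d+1$ constraints vanish on it.

If these constraints are all non-negative at $v$, then $x+\delta v\in P_\kappa(\theta)$ for small $\delta>0$, so $v\in\mathbb Rx$. Stiemke's theorem of the alternative now gives the positive relation. ∎

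In particular, regular parameters have no collapsed patterns. Thus $R$ is locally constant on the regular set, and its values there are exactly the spectrum. Put $G=1$ if $L=1$ and $G=2^d$ otherwise.

**Proposition 13** (Local variation). *If $\theta^*\notin Z$, then $R(\theta^*)\le R(\theta)\le R(\theta^*)+G$ for all $\theta$ near $\theta^*$.*

*Proof.* We must show that a nearby $\theta$ realizes at most $G$ of the patterns collapsed at $\theta^*$.

*Step 1: A sign condition.* Let $\kappa$ be collapsed at $x$, and let $c_0,\dots,c_d$ be its constraints vanishing there. At $\theta^*$, these $d+1$ forms together with $\langle x,\cdot\rangle$ have rank $d+1$. Their relation therefore extends continuously to nearby parameters:
$$\sum_{i=0}^d\alpha_i(\theta)\,c_i(\theta)=\beta(\theta)\,\langle x,\cdot\rangle,\qquad\alpha_i(\theta)>0.\tag{6}$$
By compactness, $P_\kappa(\theta)\cap H$ lies close to $x$ when $\theta$ is close to $\theta^*$. So if $\theta$ realizes $\kappa$, then $\beta(\theta)>0$.

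By the same argument, realizing another collapsed pattern $\kappa'$ requires $\beta(\theta)<0$ in each of the following cases:

- (a) $\kappa'$ is collapsed at $x$, with vanishing constraints $-c_0,\dots,-c_d$;
- (b) $\kappa'$ is collapsed at $-x$, with vanishing constraints $c_0,\dots,c_d$.

Here the constraints are compared as functions of $\theta$. In both cases, no nearby $\theta$ realizes $\kappa$ and $\kappa'$ together.

*Step 2: One critical point.* Let $l$ be the last layer with a tie at $x$. Call the constraints vanishing at $x$ *early* if they do not belong to layer $l$. This includes $x_0$ when $e(x)=1$. At $\theta^*$, the relations among the vanishing constraints correspond bijectively to the solutions $(\alpha,\lambda)$ of
$$\sum_{c\text{ early}}\alpha_c\,c+\sum_z\sum_{k\in J_z(x)}\lambda_{z,k}\,\zeta^\kappa_{z,k}=0,\qquad\sum_{k\in J_z(x)}\lambda_{z,k}=0\ \text{ for each }z,\tag{7}$$
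where $z$ runs over the units of layer $l$ with a tie at $x$. By Lemma 12, the solutions form a line. This line contains a vector with all $\alpha_c>0$, with $\lambda_{z,\kappa_z}>0$, and with $\lambda_{z,k}<0$ for $k\ne\kappa_z$.

Suppose $\kappa'\ne\kappa$ is also collapsed at $x$ and agrees with $\kappa$ before layer $l$. It agrees with $\kappa$ on all units without a tie at $x$, so it differs on a tied unit of layer $l$. It gives the same system (7), and its solution vector has different signs. That vector must therefore be a negative multiple of the one for $\kappa$.

Comparing signs, there are no early constraints, every tied unit has $|J_z(x)|=2$, and $\kappa'$ makes the opposite choice in each. This is case (a). Hence, among the patterns collapsed at $x$ with a given restriction to the layers before $l$, a nearby $\theta$ realizes at most one.

There are $d+1-e(x)$ ties at $x$, and at least one is in layer $l$. Since $|J_z|\le2^{|J_z|-1}$, there are at most $2^{d-e(x)}$ such restrictions. If $L=1$, there is only one.

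*Step 3: Summing over critical points.* If there is at most one critical point, we are done. Otherwise there are exactly two, $x$ and $-x$, and both have $e=1$. For $L\ge2$ this gives the bound $2\cdot2^{d-1}=G$.

For $L=1$, let $\kappa$ and $\kappa'$ be collapsed at $x$ and $-x$ respectively. By property 3 of Lemma 11 they give the same system (7), whose only early constraint is $x_0$. Its coefficient is positive in both solution vectors, so these are positive multiples of each other. Thus $\kappa$ and $\kappa'$ agree on all tied units, which is case (b). So at most one collapsed pattern is realized in total. ∎

**Corollary 14** (Consecutive counts). *Consecutive elements of the spectrum differ by at most $G$.*

*Proof.* Let $a<b$ be consecutive. The regular parameters with $R\le a$ and those with $R\ge b$ form two non-empty open sets whose closures cover parameter space. Both meet the complement of $Z$. This complement is connected, because $Z$ is closed and semialgebraic of codimension at least two. Hence some $\theta^*\notin Z$ lies in both closures. Proposition 13 gives $R(\theta^*)\le a$ and $b\le R(\theta^*)+G$. ∎

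### C.3 Proofs of the main statements

*Proof of Theorem 2.* The left endpoint is $R_{\min}$ by Theorem 3. The right endpoint is the maximum number of linear regions by Montúfar et al. (2022, Theorem 3.6), and so it is $R_{\max}$. Corollary 14 with $G=1$ supplies all integers in between. ∎

*Proof of Theorem 5.* The first part is Corollary 14.

For the second part, $d_1=0$, so Theorem 3 gives $R_{\min}=\sum_{j\le d}\binom{n_1}{j}$. We work in the original input space $\mathbb R^d$. Every element of the spectrum is attained at a regular $\theta$ whose first layer is a hyperplane arrangement in general position. This arrangement has $R_{\min}$ cells, and no closed cell contains a line, since $n_1>d$.

At a regular $\theta$ there are no collapsed patterns, so every face without ties of a pattern $J(x)$ is realized. In particular, every cell contains at least one region. If no unit beyond the first layer has a tie anywhere, the patterns of these units are constant by connectedness, and $R(\theta)=R_{\min}$.

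Otherwise let $l\ge2$ be the first later layer containing a unit $z$ with a tie, and let $q$ be the difference of its two features. Layers $2,\dots,l-1$ have constant patterns, so $q$ is affine on every closed cell. Choose a closed cell $C$ that meets $\{q=0\}$. The polyhedron $C\cap\{q=0\}$ contains no line and thus has a vertex $x$, which lies on at least $d-1$ of the hyperplanes.

Taking faces of $J(x)$ shows that each of the at least $2^{d-1}$ cells around $x$ contains a region for both choices at $z$. Hence $R(\theta)\ge R_{\min}+2^{d-1}$. This case occurs with positive probability, since the feature difference of a second-layer unit takes both signs on a non-empty open set of parameters. ∎

*Proof of Corollary 6.* The widths satisfy $n_l\ge2n_0>n_0$, so Corollary 14 gives
$$|\operatorname{Spec}(\mathcal N)|\ge2^{-n_0}(R_{\max}-R_{\min}).$$
Since $d_1=0$, we have $R_{\min}=m(n_0,n_1,K)\le\binom{n_0+n_1}{n_0}$. When all $n_l/n_0$ are even, Montúfar et al. (2022, Proposition 3.11) show that
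$$R_{\max}\ge\prod_{l=1}^L\Big(\frac{n_l}{n_0}(K-1)+1\Big)^{n_0}.$$
Combining the three inequalities gives the claim. ∎
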